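\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pro}{{\sf P}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ccab}{\mathcal{C}_{\alpha,\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Multichannel Sequential Detection with Many Channels: Optimal Sample Sizes at All Error Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential detection of signals that affect an unknown subset of $K$ independent channels. The subset belongs to a given but arbitrary class, and the data in each channel may be non-i.i.d. Under a large deviation assumption on the local likelihood ratios, we determine the optimal sample sizes to first order without imposing any relation between $K$, the class, and the two error probabilities. The answer is given by a deterministic quadratic program that involves the local models only through their R\'enyi divergence rates of orders between 0 and 2. It describes all attainable combinations of sample sizes under the null hypothesis and the individual alternatives, for every moment. It also gives the whole trade-off between the two errors for fixed-sample tests. The additive remainder is $O(\log\log K)$ if the R\'enyi rates are finite beyond order 2, and $o(\log K)$ otherwise. For identical channels we obtain closed forms for symmetric classes of small sets and for the bases of any matroid. In the matroid case, a test that needs $O(K)$ operations per observation is asymptotically optimal under the null hypothesis and asymptotically minimax under the alternative.
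\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{adar} arrays, imaging sensors and network monitors observe thousands or millions of data streams at once, and a signal usually occupies few of them. An extended target covers a set of known shape and unknown position, whereas for point targets one may only have bounds on their number. In either case one wants to decide early whether a signal is present, with false alarm probability at most $\alpha$ and missed detection probability at most $\beta$.

Fellouris and Tartakovsky \cite{FT} describe such prior information by a class $\cP$ of subsets of the $K$ channels. Extending \cite{Lai,TLY}, they show for general non-i.i.d.\ data that the generalized and the mixture likelihood ratio tests are asymptotically optimal as $\alpha,\beta\to0$ with $K$ fixed; see \cite{FT13} for refinements in the i.i.d.\ case. The optimal sample sizes are $|\log\alpha|/I_1^A$ when the subset $A$ is affected and $|\log\beta|/\min_{A\in\cP}I_0^A$ when there is no signal, where $I_1^A$ and $I_0^A$ are sums of local Kullback--Leibler rates. These expressions contain no term for the search among the channels. They are justified when $|\log\alpha|$ and $|\log\beta|$ dominate $\log|\cP|$. With ten signals among a thousand channels and $\alpha=\beta=10^{-6}$, however, $\log|\cP|\approx54$ and $|\log\alpha|\approx14$. The case of a growing number of channels is raised at the end of \cite{FT}.

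Most work on many channels concerns the detection boundary, that is, the signal strength at which the errors begin to vanish. For unstructured sparse signals it was found in \cite{Ing,DJ} and extended to general distributions in \cite{CW,Kot}. Rates of decay of the errors are known for certain sparse mixtures \cite{LMV} and for submatrices \cite{GM}. Sharp sequential results exist for unstructured Gaussian signals, in change detection \cite{Chan,GKX} and for one-sided tests \cite{PC}. For general classes, \cite{ABDL} gives upper and lower bounds that match in order in many examples, and \cite{EH} treats arbitrary subgraphs planted in a random graph. A detection boundary does not determine the optimal sample sizes of a sequential test, since these depend on the error levels, and in different ways under the two hypotheses.

We solve the problem for every class and all small error levels. We define a deterministic function $N(a,b)$ of the class and the local R\'enyi rates. With $a=|\log\beta|$ and $b=|\log\alpha|$, we prove the following to first order, uniformly in $K$ and $\cP$.
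\begin{itemize}
\item The best fixed-sample test needs $N(a,b)$ observations. The best sequential test needs $N(a,0)$ under the null hypothesis and $N(0,b)$ under the worst alternative. We also characterize which sample sizes can be attained simultaneously under the individual alternatives (Theorems \ref{th:LB} and \ref{th:main}).
\item For symmetric classes the uniform mixture test attains these values. They have a closed form when the affected sets are of bounded size (Theorem \ref{th:sym}).
\item For every matroid class they have a closed form and are attained by a product statistic with $O(K)$ operations per step (Theorem \ref{th:mat}).
\end{itemize}
For example, take $m$ Gaussian signals with information rate $I$, and let $a,b>m$. The optimal sample sizes under the alternative and under the null hypothesis are, respectively,
\[
\frac1I\Big(\log\frac Km+\frac bm\Big)\qquad\text{and}\qquad
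\frac1I\Big(\sqrt{\log\frac Km}+\sqrt{\frac am}\,\Big)^2 .
\]

The function $N$ is modeled on fractional expectation thresholds and spread measures \cite{Tal,FKNP}, and the lower bound is a dual form of the truncated second moment method. The upper bound uses the planting proof of the spread lemma \cite{MNSZ} and the passage to a maximal non-spread set from \cite{ALWZ}. Negative dependence was used for testing lower bounds in \cite{ABDL}. A layering similar to that of Theorem \ref{th:sym} appears in the recovery of planted subgraphs \cite{LPRZ}.

Section \ref{sec:form} states the problem and defines $N$. Section \ref{sec:LB} contains the lower bounds, and Section \ref{sec:UB} a test that attains them. Section \ref{sec:mix} treats mixture-based tests and their feasibility. Examples are given in Section \ref{sec:ex} and concluding remarks in Section \ref{sec:concl}. The single-channel lemmas are proved in the Appendix.

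\section{Problem Formulation}\label{sec:form}

\subsection{The Model}

We observe $K$ independent discrete-time processes. Process $k$ has law $\Pro_0^k$ if it contains only noise and $\Pro_1^k$ if it contains a signal. On the first $t$ observations these laws are equivalent, with likelihood ratio $\Lambda_t^k$. Under $\Pro_0$ no channel is affected, and under $\Pro^A$ exactly the channels in $A$ are. Let $\cF_t$ be generated by all observations up to time $t$ and by independent auxiliary randomness. A sequential test $(\tau,d)$ consists of a stopping time and an $\cF_\tau$-measurable decision $d\in\{0,1\}$. For a class $\cP$ of nonempty subsets of $\{1,\dots,K\}$, put
\[
\ccab(\cP)=\Big\{(\tau,d):\ \Pro_0(d=1)\le\alpha,\ \max_{A\in\cP}\Pro^A(d=0)\le\beta\Big\}.
\]
We drop the index $k$ when a single channel is considered. The following assumption is in force throughout.

\smallskip\noindent\textbf{Condition (C).} Each pair $(\Pro_0^k,\Pro_1^k)$ is taken from a fixed finite list of local models. For each model there is an open interval $(\theta_-,\theta_+)\supset[0,1]$ on which
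\[
\kappa_t(\theta):=t^{-1}\log\Exp_0[\Lambda_t^\theta]\longrightarrow\kappa(\theta),
\]
where $\kappa$ is finite and differentiable, $I_0:=-\kappa'(0)>0$ and $I_1:=\kappa'(1)>0$. Moreover, either $\theta_+>2$, or $\kappa'(\theta)\to\infty$ as $\theta\uparrow\theta_+$.

\smallskip
We set $\kappa(\theta)=\infty$ for $\theta\ge\theta_+$. The function $\kappa$ is convex and vanishes at $0$ and $1$, and $\kappa(\theta)/(\theta-1)$ is the R\'enyi divergence rate of order $\theta$.

\subsection{The Asymptotic Regime}

Fix $\eps\in(0,1)$ and a moment order $r\ge1$. The letters $C,\eta,\delta$ denote positive constants that depend only on $\eps$, $r$ and the list of models. They never depend on $K,\cP,\alpha,\beta$. We write
\[
t'=\lfloor t/(1+\eps)\rfloor,\qquad \ell=t+\log K .
\]
We call $t$ \emph{large} if $t\ge t_*$, where, for a sufficiently big $C$,
\begin{equation}\label{tstar}
t_*=\begin{cases}C\log\log(3K)&\text{if $\theta_+>2$ for all models},\\ C+\eps\log K&\text{otherwise.}\end{cases}
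\end{equation}
A term $o(t)$ is one that falls below any prescribed multiple of $t$ once $C$ is big enough. For instance, $\log\ell=o(t)$.

In the theorems, $a=|\log\beta|$ and $b=|\log\alpha|$. We write $x\lesssim y$ if for every $\eps$ there is a $C$ such that $x\le(1+\eps)y+t_*$ for all $K$, all $\cP$ and all $a,b\ge C$. We write $x\simeq y$ if $x\lesssim y$ and $y\lesssim x$.

\subsection{Witnesses}

For $x\ge-tI_0$, define the \emph{gain} of a channel by
\begin{equation}\label{gain}
\gamma_t(x)=\begin{cases}\displaystyle\inf_{1<\theta\le2}\frac{t\kappa(\theta)+(2-\theta)x}{\theta-1},&x\ge0,\\[3mm]
\displaystyle\sup_{0<\theta<1}\frac{t\kappa(\theta)+\theta|x|}{\theta-1},&x\le0.\end{cases}
\end{equation}
Both lines give $\gamma_t(0)=tI_1$, and $\gamma_t(x)=t\gamma_1(x/t)$. The function $\gamma_1$ is nondecreasing and uniformly continuous, convex on $[-I_0,0]$ and concave on $[0,\infty)$. It vanishes only at $-I_0$. Furthermore,
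\begin{equation}\label{slack}
\gamma_u(x)\ge\gamma_t(x)+\delta t\qquad\text{for }u\ge(1+\eps)t,\ x\ge-tI_0 .
\end{equation}
For $x\ge0$ this follows from $\kappa(\theta)\ge(\theta-1)I_1$. For $x<0$ it follows from $\gamma_u(x)\ge(1+\eps)\gamma_t(x)$ and $\gamma_u(x)\ge t\gamma_{1+\eps}(-I_0)>0$.

The number $x$ labels a level of evidence in a channel. If $x>0$, an affected channel reaches this level with probability about $e^{-x}$. If $x<0$, it falls short of it with probability about $e^{-|x|}$. The gain is roughly $\log(q_1^2/q_0)$, where $q_1$ and $q_0$ are the probabilities of reaching the level with and without a signal; compare the error exponents in \cite{Hoe,HK}.

\begin{definition}
At time $t$, the \emph{marks} of channel $k$ are the integers in $[-tI_0^k,\log K]$. A \emph{pair} $(k,x)$ consists of a channel and one of its marks. A \emph{witness} $s$ is a nonempty set of pairs with distinct channels, and $\gamma_t(s)=\sum_{(k,x)\in s}\gamma_t^k(x)$.

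A \emph{scenario} with budget $a\ge0$ is a set $A\in\cP$ together with positive integers $c_k$, called \emph{caps}, on some of its channels, such that $\sum c_k\le a$. A \emph{witness law} for this scenario is a probability $\rho$ on witnesses with two properties.
\begin{itemize}
\item If $\rho(s)>0$, then $|s|\ge a/\ell^2$, and each $(k,x)\in s$ has $k\in A$, with $x\le-c_k$ if $k$ is capped.
\item For every set $T$ of pairs with positive marks,
\begin{equation}\label{spread}
\rho\{s:\ s\supset T\}\le\exp\Big\{-\sum_{(k,x)\in T}x\Big\}.
\end{equation}
\end{itemize}
\end{definition}

The caps describe a downward fluctuation of the affected channels that has probability at least about $e^{-a}$, and that a test must therefore survive. Condition \eqref{spread} prevents a witness law from relying on a rare event more often than the event occurs. Define
\begin{equation}\label{W}
W_t(\cP,a)=\min_w\sum_s w(s)^2e^{-\gamma_t(s)},
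\end{equation}
where the minimum is over all functions $w\ge0$ such that every scenario has a witness law $\rho\le w$. It is $\infty$ if no such $w$ exists. This is a finite quadratic program, and its value is nonincreasing in $t$. Put
\[
N(a,b)=\min\{t\in\mathbb N:\ W_t(\cP,a)\le e^{-b}\}.
\]
Finally, call a vector $(t_A)_{A\in\cP}$ of positive numbers \emph{attainable} if
\begin{equation}\label{att}
W_t(\{A\in\cP:\ t_A\le t\},0)\le\alpha\qquad\text{for all }t\in\mathbb N .
\end{equation}
The constant vector $t_A=N(0,b)$ is attainable, and every attainable vector has $\lceil\max_At_A\rceil\ge N(0,b)$.

\section{Uniform Lower Bounds on the Sample Size}\label{sec:LB}

We first reduce every channel to an exponential variable with a random shift. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:shift}
For each $t$ there is a statistic $Y_t$, computed from $\Lambda_t$ and an independent uniform variable, such that $\Lambda_t$ is a function of $Y_t$. Under $\Pro_0$ it is standard exponential. Under $\Pro_1$ it is distributed as a standard exponential plus an independent variable $V_t\ge0$. For $0<\theta<\theta_+$ and $\lambda=1-1/\theta$,
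\[
t^{-1}\log\Exp e^{\lambda V_t}\longrightarrow\psi(\lambda):=\kappa(\theta)/\theta .
\]
\end{lemma}

\begin{lemma}\label{lem:tails}
For every sufficiently small $\eta>0$ the following hold for large $t$.
\begin{enumerate}
\item[(a)] If $0\le x\le\log K$, then $\Pro(V_{t'}>\gamma_t(x)+2x-2\eta t)\le e^{-x-\eta t}$.
\item[(b)] If $1\le c\le(1+\eps/2)t'I_0$, then $\Pro(V_{t'}\le\gamma_t(-c)-2\eta t)\ge e^{-(1-\eta)c}$.
\item[(c)] If $-t'I_0\le x\le\log K$, there are $y\le Ct$ and $z\in[0,x^+]$ with $y-2z\ge\gamma_{t'}(x)+\eta t$ such that one of two cases holds:
\begin{align*}
&\text{(common)}&&z=0\quad\text{and}\quad\Pro(V_t<y)\le e^{-x^--\eta t},\\
&\text{(rare)}&&x>0\quad\text{and}\quad\Pro(V_t\ge y)\ge e^{-z+\eta t}.
\end{align*}
\end{enumerate}
\end{lemma}

The following lemma extracts witness laws from an arbitrary test.

\begin{lemma}\label{lem:conv}
Let $t$ be large, let $\delta=\eps/4$, and let $\phi\in[0,1]$ be $\cF_{t'}$-measurable. Suppose that either
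\begin{enumerate}
\item[(i)] $a=0$ and $\Exp^A\phi\ge\Exp_0\phi+\delta$ for all $A\in\cP$, or
\item[(ii)] $a\ge C$, $\Exp_0\phi\le1-\delta$ and $\Exp^A[1-\phi]\le e^{-a}$ for all $A\in\cP$.
\end{enumerate}
Then $W_t(\cP,a)\le\Exp_0\phi$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: an orthogonal expansion.} By Lemma \ref{lem:shift} we may replace $\phi$ by $\Exp_0[\phi\mid Y]$, where $Y=(Y_{t'}^k)_k$. For $v\in[0,\infty)^K$, let $\varphi(v)$ be the mean of $1-\phi$ when the $Y^k-v_k$ are independent standard exponentials.

In one coordinate, let $\Delta_0=\Exp_0$ and $\Delta_j=\Exp_0[\,\cdot\mid Y\wedge j]-\Exp_0[\,\cdot\mid Y\wedge(j-1)]$ for $j\ge1$. These are mutually orthogonal projections. The likelihood ratio of the shift $v$ is $R_v=e^v\ind\{Y\ge v\}$, and $\Exp_0[R_v\mid Y\wedge j]=R_{v\wedge j}$. Hence $\|\Delta_jR_v\|_2\le e^{j/2}$, and $\Delta_jR_v=0$ for $j>\lceil v\rceil$.

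For $j\in\mathbb Z_+^K$, let $\Delta_j$ be the tensor product of the $\Delta_{j_k}$. Let $|j|=\sum j_k$, and let $n(j)$ be the size of the support of $j$. Put $g(j)=e^{|j|/2}\|\Delta_j\phi\|_2$. By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_jg(j)^2e^{-|j|}\le\Exp_0\phi .
\end{equation}
We have $\varphi(v)=\sum_{j\le\lceil v\rceil}\langle\Delta_j(1-\phi),\Delta_j\prod_kR_{v_k}\rangle$. The term with index $j\ne0$ is at most $g(j)$ in absolute value, and it depends only on the $v_k$ with $j_k>0$. Let $\varphi_S(v)$ be the sum of the terms whose index has support $S$. With $n_0=\max\{1,\lceil a/\ell^2\rceil\}$, define
\[
F(v)=\sum_{j\le\lceil v\rceil,\ n(j)\ge n_0}2^{n(j)}g(j).
\]

\emph{Step 2: $F$ is large in every scenario.} Fix a scenario, and call a capped channel \emph{lost} if $c_k>(1+\eps/2)t'I_0^k$. Let $V$ have independent coordinates as follows. If $k\notin A$ or $k$ is lost, then $V_k=0$. For the other capped channels, $V_k$ is $V_{t'}^k$ conditioned on the event in Lemma \ref{lem:tails}(b) with $c=c_k$. For uncapped $k\in A$, it is $V_{t'}^k$. We claim that
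\begin{equation}\label{Flarge}
\Pro(F(V)\ge\delta/2)\ge\delta/2 .
\end{equation}
In case (i), the variable $\varphi(0)-\varphi(V)$ is at most $\min\{1,F(V)\}$ and has mean at least $\delta$. This gives \eqref{Flarge}.

In case (ii), fix $\vartheta>0$ with $\kappa(-\vartheta)<(1+\eps/4)\vartheta I_0$ for all models, and put $\vartheta'=\vartheta/(1+\vartheta)$. Take $\eta$ so small that $1+\eps/4\le(1-\eta)(1+\eps/2)$. Since $\Exp_1\Lambda^{-1-\vartheta}=\Exp_0\Lambda^{-\vartheta}$, H\"older's inequality shows that removing the signal from a set $D$ of unconditioned channels turns a miss probability $q$ into at most
\[
\Big(q\exp\Big\{(1+\eps/4)t'\sum_{k\in D}I_0^k\Big\}\Big)^{\vartheta'} .
\]
For a set $T$ of channels, let $V^T$ be $V$ with the coordinates in $T$ set to zero. Starting from $\Pro^A$, first condition the capped channels that are neither lost nor in $T$. Then remove the signal from the lost channels and from $A\cap T$. Each capped channel outside $T$ costs a factor at most $e^{(1-\eta)c_k}$ inside the bracket, so
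\begin{equation}\label{removed}
\Exp\varphi(V^T)\le\exp\{-\vartheta'(\eta a-Ct|T|)\}.
\end{equation}
By inclusion--exclusion,
\[
\partial_T:=\sum_{T'\subset T}(-1)^{|T'|}\varphi(V^{T'})=\sum_{S\supset T}\varphi_S(V),\qquad
\sum_T(-1)^{|T|}\partial_T=\varphi(0)\ge\delta .
\]
The sets with $|T|\ge n_0$ contribute at most $F(V)$ to the last sum. Since $n_0-1\le a/\ell^2$, inequality \eqref{removed} gives
\[
\Exp\sum_{|T|<n_0}|\partial_T|\le(2K+1)^{a/\ell^2}e^{-\vartheta'(\eta a-Cta/\ell^2)}\le e^{-\vartheta'\eta a/2}\le\delta/4 .
\]
Markov's inequality now yields \eqref{Flarge}.

\emph{Step 3: the witness law.} For an integer $i\ge1$, let $x_k(i)$ be the smallest mark $x$ of channel $k$ with $\gamma_t^k(x)+2x^+\ge i+\eta t$, if there is one. Let $s(j)=\{(k,x_k(j_k)):j_k>0\}$. If $i\le\lceil V_k\rceil$, then $i+\eta t<V_k+2\eta t$. This has three consequences for the levels $1\le i\le\lceil V_k\rceil$.
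\begin{itemize}
\item In a capped channel, all of them have $x_k(i)\le-c_k$.
\item For a given $x\ge1$, one of them has $x_k(i)=x$ with probability at most $e^{1-x-\eta t}$. This is Lemma \ref{lem:tails}(a) at $x-1$.
\item One of them has no mark with probability at most $e^{1-\eta t}/K$. This is Lemma \ref{lem:tails}(a) at $\lfloor\log K\rfloor$.
\end{itemize}
So the event that $F(V)\ge\delta/2$ and all these levels have marks has probability at least $\delta/4$. Draw $V$ conditionally on this event. Then draw $j$ with probability proportional to its term in $F(V)$, and let $\rho$ be the law of $s(j)$.

The law $\rho$ has the required support. It satisfies \eqref{spread}, because the coordinates of $V$ are independent and $(4/\delta)e^{1-\eta t}\le1$. Writing $x^+(s)$ for the sum of the positive marks in $s$, we also have
\[
\rho(s)\le w(s):=8\delta^{-2}\,2^{|s|}e^{-x^+(s)}\sum_{j:\,s(j)=s}g(j).
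\]
The function $w$ does not depend on the scenario.

\emph{Step 4: the cost.} By the definition of the marks,
$\sum_{j:\,s(j)=s}e^{|j|}\le(2e^{-\eta t})^{|s|}e^{\gamma_t(s)+2x^+(s)}$.
The Cauchy--Schwarz inequality and \eqref{bessel} therefore give
\[
\sum_sw(s)^2e^{-\gamma_t(s)}\le64\delta^{-4}\sum_{j\ne0}(8e^{-\eta t})^{n(j)}g(j)^2e^{-|j|}\le\Exp_0\phi .
\]
\end{IEEEproof}

\begin{theorem}\label{th:LB}
Let $a,b\ge C$. For every $K$, every $\cP$ and every $(\tau,d)\in\ccab(\cP)$,
\[
N(a,0)\le(1+\eps)\Exp_0[\tau]+t_*,
\]
and the vector $t_A=(1+\eps)\Exp^A[\tau]+t_*$, $A\in\cP$, satisfies \eqref{att}.
\end{theorem}

\begin{IEEEproof}
We may assume $\alpha,\beta\le\eps/8$. Under any of the hypotheses, $t\ge(1+\eps)^2\Exp[\tau]$ implies $\Pro(\tau\le t')\ge\eps/2$ by Markov's inequality. For the first claim, apply Lemma \ref{lem:conv}(ii) to $\phi=1-\ind\{\tau\le t',d=0\}$. For the second, apply Lemma \ref{lem:conv}(i) to $\phi=\ind\{\tau\le t',d=1\}$ and the class $\{A:(1+\eps)^2\Exp^A[\tau]\le t\}$. Finally, replace $\eps$ by $\eps/3$.
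\end{IEEEproof}

\section{A Sequential Test Based on Witnesses}\label{sec:UB}

\subsection{The Detection Statistic}

The natural statistic is a weighted, centered count of the witnesses seen in the data. Its null variance has the form \eqref{W}. Under the alternative, however, the noise channels may cancel the contribution of the signal. The following modification prevents this, at a cost that does not depend on $K$.

\begin{lemma}\label{lem:square}
Let $g\ge0$ be finitely supported on $\mathbb Z_+^K$ and let $p\ge1$. There is a function $M\ge0$ of $(Y^1,\dots,Y^K)$ such that, if the $Y^k-v_k$ are independent standard exponentials, then
\begin{align*}
\Exp M&=\sum_jg(j)^2(40p)^{n(j)}2^{-|j|}&&\text{for }v=0,\\
\Exp M^{-p}&\le\Big(\sum_{j:\ j\log2\le v}g(j)\Big)^{-2p}&&\text{for all }v\in[0,\infty)^K .
\end{align*}
\end{lemma}

\begin{IEEEproof}
For $i\ge1$, let $\xi_{k,i}$ equal $1$, $-1$ or $0$ according as $\lfloor Y^k/\log2\rfloor$ is at least $i$, equal to $i-1$, or smaller. Let $\zeta_{k,i}$ be independent random signs, and let $D=20p$. Define
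\[
G=\sum_jg(j)\prod_{k:\,j_k>0}\xi_{k,j_k}\big(1+\sqrt{D-1}\,\zeta_{k,j_k}\big),\qquad M=\|G\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm with respect to the signs $\zeta$. For $v=0$ the $\xi_{k,i}$ are centered and orthogonal, with second moments $2^{1-i}$. Independence of the channels gives the first formula.

The law of $\lfloor Y^k/\log2\rfloor$ under the shift $v_k$ is a mixture of its laws under the two adjacent multiples of $\log2$. For the second formula we may thus assume that each $v_k/\log 2$ is an integer. Then $\xi_{k,i}=1$ for $i\le v_k/\log2$. List the other $\xi_{k,i}$ that occur in $G$ lexicographically. Given its predecessors, each of them is either zero or a fair sign.

Let $G_n$ be $G$ with all listed variables after the $n$th set to zero. Then $G_n=G_{n-1}+\xi(1+\sqrt{D-1}\,\zeta)B$, where neither $G_{n-1}$ nor $B$ involves the current $\xi$ and $\zeta$. For $\xi=\pm1$,
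\[
\|G_n\|^2=\|G_{n-1}\|^2\pm2\langle G_{n-1},B\rangle+D\|B\|^2\ge\|G_{n-1}\|^2(1\pm2u+Du^2),
\]
where $u=\langle G_{n-1},B\rangle/\|G_{n-1}\|^2$. The average of the two numbers $(1\pm2u+Du^2)^{-p}$ is at most one. This is clear if $|u|\ge2/D$. Otherwise put $z=2|u|/(1+Du^2)\le1/5$. The average then equals
\[
(1+Du^2)^{-p}(1-z^2)^{-p}\,\frac{(1+z)^p+(1-z)^p}2\le\exp\Big\{-\frac{pDu^2}2+2pz^2+\frac{p^2z^2}2\Big\}\le1 .
\]
Hence $\|G_n\|^{-2p}$ is a supermartingale. Finally, $\|G_0\|$ is at least the mean of $G_0$ over $\zeta$, which is $\sum_{j\log2\le v}g(j)$.
\end{IEEEproof}

\subsection{Error Control}

Put $\Gamma=\Gamma_t=\lfloor e^{\eta t/10}\rfloor$, with $\eta$ from Lemma \ref{lem:tails}.

\begin{lemma}\label{lem:ach}
Let $t$ be large, $a\ge0$ and $W_{t'}(\cP,a)<\infty$. There is an $\cF_t$-measurable $\phi\in\{0,1\}$ with
\[
\Pro_0(\phi=1)\le W_{t'}(\cP,a)/\Gamma,\qquad\max_{A\in\cP}\Pro^A(\phi=0)\le e^{-a}/\Gamma .
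\]
\end{lemma}

\begin{IEEEproof}
Pairs and witnesses refer to time $t'$. Let $w$ attain $W_{t'}(\cP,a)$. Lemma \ref{lem:tails}(c) assigns numbers $y_i,z_i$ to each pair $i$ and classifies it as common or rare. Let $y(s)$ and $z(s)$ be the sums of these numbers over $s$. For large $t$, the integer $\Gamma$ exceeds $\ell^2$, every $y_i$, the number of marks of a channel, $4\log(K\Gamma+1)$, and any given constant.

\emph{Step 1: the test and its level.} Consider all couples $(s,s')$ in which $s$ is a witness, $s'\subset s$ and $|s\setminus s'|\le2|s|/\Gamma$. To such a couple attach the vector $j$ with $j_k=\lfloor y_i/\log2\rfloor\ge1$ for $i=(k,x)\in s'$ and $j_k=0$ elsewhere. Let $g(j)$ be the sum of $\Gamma^{|s|}w(s)e^{z(s)}$ over the couples attached to $j$. Let $M$ be the statistic of Lemma \ref{lem:square} with $p=\Gamma$, evaluated at $(Y_t^k)_k$. Put $\phi=\ind\{M\ge1\}$.

A vector $j$ with $n(j)=n$ has at most $\Gamma^n(K\Gamma+1)^{4n/\Gamma}\le(e\Gamma)^n$ couples attached to it. Each of them satisfies $2^{-|j|}\le(2e^2)^{|s|}e^{-y(s)}$. Each $s$ occurs in at most $2^{|s|}$ couples. Since $y(s)-2z(s)\ge\gamma_{t'}(s)+10|s|\log\Gamma$, the Cauchy--Schwarz inequality gives
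\[
\Pro_0(\phi=1)\le\Exp_0M\le\sum_sw(s)^2e^{2z(s)-y(s)}(160e^3\Gamma^4)^{|s|}\le W_{t'}(\cP,a)/\Gamma .
\]

\emph{Step 2: reduction to the affected channels.} Fix $A\in\cP$. Let $V$ be the vector of shifts under $\Pro^A$, with $V_k=0$ outside $A$. Call a pair $i=(k,x)$ \emph{present} if $V_k\ge y_i$. Let $F$ be the sum of $\Gamma^{|s|}w(s)e^{z(s)}$ over the witnesses $s$ with at most $2|s|/\Gamma$ absent pairs. Then $F\le\sum_{j\log2\le V}g(j)$. Put $n_0=\max\{1,a/\Gamma\}$. By Lemma \ref{lem:square},
\begin{equation}\label{givenV}
\Pro^A(\phi=0\mid V)\le e^{-2\Gamma n_0}\le e^{-a-\Gamma}\qquad\text{on }\{F\ge e^{n_0}\}.
\end{equation}

For $k\in A$, let $D_k=0$ if all common pairs of channel $k$ are present. Otherwise let $D_k-1$ be the largest value of $x^-$ among its absent common pairs $(k,x)$. The $D_k$ are independent, each takes at most $\Gamma$ positive values, and
\begin{equation}\label{deficit}
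\Pro(D_k=c)\le\Gamma\cdot\Gamma^{-10}e^{1-c}\le\Gamma^{-5}e^{-c},\qquad c\ge1 .
\end{equation}
Call a value of $D=(D_k)_{k\in A}$ \emph{bad} if $\Pro(F<e^{n_0}\mid D)>e^{-a-\Gamma}$ at that value. In view of \eqref{givenV}, it suffices to prove that $\Pro(D\text{ is bad})\le e^{-a}\Gamma^{-2}$. Suppose that this fails.

\emph{Step 3: choice of a scenario.} Among all sets $B\subset A$ and positive integers $(c_k)_{k\in B}$, choose those that maximize
\[
\Gamma^{3|B|}\,\Pro(D\text{ is bad},\ D_k=c_k\text{ for all }k\in B).
\]
The maximum exceeds $e^{-a}\Gamma^{-2}$, as the choice $B=\emptyset$ shows. By \eqref{deficit} it is at most $\Gamma^{-2|B|}e^{-\sum c_k}$. Hence $\sum c_k\le a$, and these caps define a scenario. Let $\rho\le w$ be its witness law.

Call $k\in A\setminus B$ \emph{spoiled} if $D_k\ne0$. By maximality, conditionally on the displayed event each channel is spoiled with probability at most $\Gamma\cdot\Gamma^{-3}$. Draw $s$ from $\rho$ independently of $D$. By Markov's inequality, there is a bad value of $D$ that extends $c$ and for which, with $\rho$-probability at least $1/2$, at most $|s|/\Gamma$ pairs of $s$ lie in spoiled channels. We condition on this value of $D$ from now on.

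For some $n$, the witnesses of size $n$ with this property have $\rho$-mass at least $1/(4n^2)$. Necessarily $n\ge n_0$. Let $\tilde\rho\le4n^2\rho$ be $\rho$ conditioned on them. In such a witness, the pairs in capped channels are present, since they are common and have $x^-\ge D_k$. The common pairs in channels with $D_k=0$ are present as well. It remains to deal with the set $s_R$ of rare pairs of $s$.

\emph{Step 4: the rare pairs.} Let the random set $X$ contain each rare pair $i$ independently with probability $q_i=\Gamma^5e^{-z_i}$. For a set $T$ of rare pairs write $q(T)=\prod_{i\in T}q_i$. If $S\sim\tilde\rho$ is independent of $X$, then $X\cup S_R$ has density
\[
Q(T)=\sum_s\tilde\rho(s)\ind\{s_R\subset T\}/q(s_R)
\]
with respect to the law of $X$. Let $\nu=\lfloor n/\Gamma\rfloor+1\le n$. It follows that $Q(X\cup S_R)\le\Gamma^{-\nu/2}$ with probability at most $\Gamma^{-\nu/2}$.

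Now consider the terms of $Q(X\cup S_R)$ with $|s_R\cap S_R|\ge\nu$. Since $z_i$ is at most the mark of $i$, inequality \eqref{spread} bounds the expectation of their sum by
\[
4n^2\sum_{h\ge\nu}\binom nh\Gamma^{-5h}\le\sum_{h\ge\nu}(4\Gamma^2)^h(e\Gamma)^h\Gamma^{-5h}\le\Gamma^{-\nu},
\]
where we used $n<\Gamma h$. Every other nonzero term has $|s_R\setminus X|\le n/\Gamma$. So, with probability at least $1-3\Gamma^{-\nu/2}\ge1-e^{-\nu}$,
\begin{equation}\label{planted}
\sum_{s:\ |s_R\setminus X|\le n/\Gamma}\tilde\rho(s)/q(s_R)\ge\Gamma^{-\nu/2}/2 .
\end{equation}
Take $\Gamma^3$ independent copies of $X$. Because $\nu\ge\max\{1,a/\Gamma^2\}$, one of them satisfies \eqref{planted} except with probability $e^{-\Gamma^3\nu}\le e^{-a-\Gamma}$.

Let $k\in A$ have $D_k=0$. For any $y$, the probability that some copy contains a pair $i$ of channel $k$ with $y_i\ge y$ is at most
\[
\sum_{i:\,y_i\ge y}\Gamma^8e^{-z_i}\le\Pro(V_k\ge y)\le\Pro(V_k\ge y\mid D_k=0).
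\]
Here the sum runs over the rare pairs of channel $k$, and the middle probability is unconditional. The last step holds because $\{D_k=0\}$ is increasing in $V_k$. We can therefore couple the copies with $V$, channel by channel, so that all their pairs in such channels are present. Each witness counted in \eqref{planted} then has at most $2n/\Gamma$ absent pairs. Since $e^{z(s)}\ge1/q(s_R)$ and $w\ge\tilde\rho/(4n^2)$, inequality \eqref{planted} implies
\[
F\ge\Gamma^{n-\nu/2}/(8n^2)\ge e^n\ge e^{n_0}.
\]
Thus the chosen value of $D$ is not bad, a contradiction.
\end{IEEEproof}

\subsection{Asymptotic Optimality}

Let $(t_A)$ be attainable. For large $t$, let $\phi_t$ be the test of Lemma \ref{lem:ach} for the class $\{A:t_A\le t'\}$ and budget $0$, with $\phi_t=0$ if this class is empty. If $t'\ge N(a,0)$, let $\bar\phi_t$ be the test for the class $\cP$ and budget $a$; otherwise put $\bar\phi_t=1$. Define
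\[
\tau^*=\inf\{t\ge t_*:\ \phi_t=1\text{ or }\bar\phi_t=0\},\qquad d^*=\phi_{\tau^*}.
\]

\begin{theorem}\label{th:main}
For every $K$, every $\cP$ and every attainable vector $(t_A)$, the test $(\tau^*,d^*)$ belongs to $\ccab(\cP)$. With a larger constant in \eqref{tstar}, it satisfies
\[
\big(\Exp_0[(\tau^*)^r]\big)^{1/r}\le(1+\eps)N(a,0)+t_*,\qquad
\big(\Exp^A[(\tau^*)^r]\big)^{1/r}\le(1+\eps)t_A+t_*\quad\forall A\in\cP .
\]
In particular, for every $r\ge1$,
\begin{equation}\label{opt}
\inf_{\ccab(\cP)}\big(\Exp_0[\tau^r]\big)^{1/r}\simeq N(a,0),\qquad
\inf_{\ccab(\cP)}\max_{A\in\cP}\big(\Exp^A[\tau^r]\big)^{1/r}\simeq N(0,b),
\end{equation}
and one test attains both values. The smallest size $n$ of a fixed-sample test in $\ccab(\cP)$ satisfies $n\simeq N(a,b)$.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:ach}, $\Pro_0(\phi_t=1)\le\alpha/\Gamma_t$ and $\Pro^A(\bar\phi_t=0)\le\beta/\Gamma_t$. Since $\sum_{t\ge t_*}1/\Gamma_t\le1$, both error constraints hold. For large $t$, the same lemma gives $\Pro_0(\tau^*>t)\le1/\Gamma_t$ when $t'\ge N(a,0)$, and $\Pro^A(\tau^*>t)\le1/\Gamma_t$ when $t'\ge t_A$. As $\Gamma_t$ grows exponentially, the moment bounds follow. Together with Theorem \ref{th:LB} and Jensen's inequality, they give \eqref{opt}. The fixed-sample statement follows from Lemmas \ref{lem:conv}(ii) and \ref{lem:ach}.
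\end{IEEEproof}

\begin{remark}
For fixed $K$ we recover the expressions of \cite{FT}. The witnesses $\{(k,0):k\in A\}$ show that $t_A=(b+\log|\cP|)/I_1^A$ is attainable. Also $N(a,0)\sim a/\min_AI_0^A$. Indeed, a budget of $tI_0^A+K$ can exclude all marks in $A$, while a budget of $(1-\eps)tI_0^A$ leaves a pair whose gain is of order $t$.
\end{remark}

\begin{remark}
A witness law for $A$ with budget $0$ also serves every superset of $A$. So if $\cP$ contains all nonempty sets, we may take $t_A$ to be the value of $N(0,b)$ for the class of all sets of size $|A|$. Under the alternative, not knowing the number of signals therefore costs nothing to first order.
\end{remark}

\section{Mixture-Based Tests}\label{sec:mix}

In this section all channels follow the same local model. For $L\ge0$ define
\begin{gather*}
f_1(t,L)=(tI_1-L)^+,\qquad f_0(t,L)=\sup_{0<\theta\le1}\frac{-t\kappa(\theta)-(1-\theta)L}\theta,\\
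h(t,L)=\inf_{1\le\theta\le2}\exp\{t\kappa(\theta)-(\theta-1)L\}.
\end{gather*}
The number $L$ will be the cost of locating one affected channel. The functions $f_0$ and $f_1$ are continuous, convex and nonincreasing in $L$. They are positive exactly when $L<tI_1$, and in that case $h=1$. Directly from \eqref{gain}, for $0\le c\le tI_0$ and $x\ge0$,
\begin{equation}\label{dual}
\gamma_t(-c)\le L\iff c\ge f_0(t,L),\qquad\gamma_t(x)+x\ge L\iff h(t,L)\ge e^{-x}.
\end{equation}
Call $L$ \emph{visible} at time $t$ if $L\le(1+\eps/2)tI_1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:vis}
There is a $\delta>0$ such that the following hold for large $t$ and $u\ge(1+\eps)t$.
\begin{enumerate}
\item[(i)] If $L$ is visible at $t$, then $f_i(u,L)\ge f_i(t,L)+\delta t$ for $i=0,1$. Moreover, every mark $x\le-\lfloor f_0(u,L)\rfloor$ at time $t$ has $\gamma_t(x)\le L-\delta t$.
\item[(ii)] Otherwise $h(t,L)=e^{-x}$, where $x\ge\delta t$ and $\gamma_t(x)+x=L$. Moreover, $h(u,L)\ge e^{\delta t}h(t,L)$.
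\end{enumerate}
\end{lemma}

\subsection{Asymptotic Optimality for Symmetric Classes}

Let $\cP$ be the orbit of a set $A$ of size $m$ under a group $\mathbb G$ of permutations of the channels. Consider the mixture test of \cite{FT} with uniform weights. It stops when
$\bar\Lambda_t=|\cP|^{-1}\sum_{B\in\cP}\prod_{k\in B}\Lambda_t^k$
leaves an interval, and it rejects if the exit is through the upper end. We use the interval $(\beta,1/\alpha)$, whereas the lower end in \cite{FT} is $\beta/|\cP|$.

For a set $S$ of channels, let $H(S)$ be the logarithm of the index of its pointwise stabilizer in $\mathbb G$. This is the entropy of $(g(k))_{k\in S}$ for a uniform $g\in\mathbb G$, so $H$ is monotone and submodular. Write $L(S)=\sum_{k\in S}L_k$. Let $(L_k)_{k\in A}$ be the vector of least Euclidean norm with $L(S)\le H(S)$ for all $S\subset A$ and $L(A)=H(A)$. It is nonnegative, and by \cite{Fuj} we have $L(S)=H(S)$ on every lower level set $S=\{k\in A:L_k\le c\}$.

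\begin{theorem}\label{th:sym}
For every symmetric class, this mixture test belongs to $\ccab(\cP)$ and attains both values in \eqref{opt}. If the constants are allowed to depend on $m$, then
\[
N(a,0)\simeq\min\Big\{t:\sum_{k\in A}f_0(t,L_k)\ge a\Big\},\qquad
N(0,b)\simeq\min\Big\{t:\sum_{k\in A}f_1(t,L_k)\ge b\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\bar\Pro$ be the uniform mixture of the $\Pro^B$. The process $\bar\Lambda$ has the same law under $\bar\Pro$ and under each $\Pro^B$, so Wald's inequalities give the error bounds. Let $\phi_t,\bar\phi_t$ be the tests of Section \ref{sec:UB} with $t_B=N(0,b)$. For large $t$ with $t'\ge N(0,b)$,
\[
\bar\Pro(\bar\Lambda_t<1/\alpha)\le\bar\Pro(\phi_t=0)+\alpha^{-1}\Pro_0(\phi_t=1)\le2/\Gamma_t .
\]
For $t'\ge N(a,0)$ we have likewise $\Pro_0(\bar\Lambda_t>\beta)\le\Pro_0(\bar\phi_t=1)+\beta^{-1}\bar\Pro(\bar\phi_t=0)\le2/\Gamma_t$. This proves the first claim.

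\emph{Upper bounds on $N$.} Suppose that $\sum f_1(t,L_k)\ge b$, and give mark $0$ to each channel of $S=\{k:L_k<tI_1\}$. The orbit of this witness has at most $e^{H(S)}=e^{L(S)}$ members. Hence $W_t(\cP,0)\le e^{-b}$.

Next let $t$ be large with $\sum f_0(t',L_k)>a$. Then $a\le mtI_0\le\ell^2$, so the constraint on the size of witnesses is void. Given caps on $A$, put $c_k=0$ on the uncapped channels. Let $y_k=\gamma_{t'}(-c_k)$ if $c_k\le t'I_0$, and $y_k=0$ otherwise. By \eqref{dual}, $\sum f_0(t',y_k)\le a$.

Suppose that $y(S)\le L(S)$ on every lower level set. Then $y_k=0$ wherever $L_k=0$. For the other channels, let $-\sigma_k$ be the right derivative of $f_0(t',\cdot)$ at $L_k$. The $\sigma_k$ are nonnegative and nonincreasing in $L_k$. Convexity and summation by parts give
\[
\sum_k\big[f_0(t',y_k)-f_0(t',L_k)\big]\ge\sum_{k:L_k>0}\sigma_k(L_k-y_k)\ge0,
\]
a contradiction. So $y(S)>H(S)$ for some lower level set $S$. By \eqref{slack}, the witness $\{(k,-c_k):k\in S,\ c_k\le t'I_0\}$ has gain at least $H(S)+\delta t'$ at time $t$. Its orbit has at most $e^{H(S)}$ members, and at most $(Ct)^m$ orbits arise in this way. Hence $W_t(\cP,a)\le1$.

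\emph{Lower bounds on $N$.} Let $t$ be large and $u=(1+\eps)t$. Let $w$ attain the finite value $W$ of \eqref{W}, with budget $0$ or $a$, and fix a scenario on $A$. By \eqref{spread}, a witness law uses a mark above $\log(4m)$ with probability at most $1/2$. A set of size $m$ contains at most $(C\ell)^m$ witnesses. So each image of the scenario under $\mathbb G$ admits a witness $s$ with all marks at most $\log(4m)$ and $w(s)\ge e^{-o(t)}$. Let $\mathcal S$ be the set of witnesses obtained in this way.

For a uniform $g$, a given set $S$ of channels lies in $gA$ with probability at most $m^me^{-H(S)}$. Writing $H(s)$ for the value of $H$ on the channels of $s$, we get
\[
\sum_{s\in\mathcal S}e^{-H(s)}\ge m^{-m},\qquad\sum_{s\in\mathcal S}e^{-\gamma_t(s)}\le e^{o(t)}W .
\]
So some $s\in\mathcal S$ has $\gamma_t(s)-H(s)\ge-\log W-o(t)$. Moving it back to $A$ gives
\begin{equation}\label{symlb}
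\sum_{(k,x)\in s}\big(\gamma_t(x)-L_k\big)\ge-\log W-o(t),\qquad\text{where }\gamma_t(x)\le tI_1+o(t).
\end{equation}
If $W_t(\cP,0)\le e^{-b}$, this yields $\sum f_1(u,L_k)\ge b$. If $\sum f_0(u,L_k)<a$, cap each channel whose $L_k$ is visible by $\lfloor f_0(u,L_k)\rfloor$. Every term of \eqref{symlb} is then at most $-\delta t$, by Lemma \ref{lem:vis}(i) or because $L_k$ is not visible. Hence $W_t(\cP,a)>1$.
\end{IEEEproof}

\subsection{Feasibility: Matroid Classes}

In \cite{FT} the generalized likelihood ratio is computed by sorting the channels when only bounds on the number of signals are known. The natural setting for this greedy computation is a matroid \cite{Edm}. Suppose that $\cP$ contains all bases of a matroid of positive rank, and that every member of $\cP$ contains a basis. Examples are bounds on the number of signals, quotas on disjoint groups of sensors, and the connected spanning subgraphs of a network.

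Let $\pi$ be the point of least Euclidean norm in the convex hull of the indicator vectors of the bases. It can be computed in polynomial time from an independence oracle, by the decomposition in \cite{Fuj}. Since $\sum_{k\in A}\pi_k\ge\sum_k\pi_k^2$ for every basis $A$, a random basis with marginals $\pi$ has minimum $\pi$-weight almost surely. By the greedy algorithm, such a basis also has minimum weight after a nondecreasing transformation $\chi$ of the weights. Therefore
\begin{equation}\label{greedy}
\sum_{k\in A}\chi(\pi_k)\ge\sum_k\pi_k\chi(\pi_k)\qquad\text{for every basis }A,
\end{equation}
with equality almost surely for any random basis with marginals $\pi$.

Taking indicator functions for $\chi$ shows three things. Channels with $\pi_k=0$ lie in no basis, and we ignore them. Channels with $\pi_k=1$ lie in every basis. The sum of $\pi_k$ over each nonzero level set of $\pi$ is a positive integer. In particular, $L_k:=-\log\pi_k\le\log K$. Put
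\[
\Phi_i(t)=\sum_k\pi_k\big[f_i(t,L_k)+h(t,L_k)\big],\quad
T_0=\min\{t:\Phi_0(t)\ge a\},\quad T_1=\min\{t:\Phi_1(t)\ge b\}.
\]

The test uses the two statistics
\[
\tilde\Lambda_t=\prod_k\big(1-\pi_k+\pi_k\Lambda_t^k\big),\qquad
\check\Lambda_t=\prod_ke^{-\pi_k\omega_{k,t}}\big(1-\pi_k+\pi_ke^{\omega_{k,t}}\Lambda_t^k\big).
\]
Here $\omega_{k,t}$ equals
\[
\max_{t^{-1/2}\le\theta\le1}\frac{-t\kappa_t(\theta)-(1-\theta)L_k}\theta
\]
if this maximum is at least $2\sqrt t$, and it equals $0$ otherwise. The test rejects as soon as $\tilde\Lambda_t\ge1/\alpha$ and accepts as soon as $\check\Lambda_t\le\beta/(2t^2)$, with ties resolved arbitrarily. The numbers $\omega_{k,t}$ do not depend on the data. Given them and the local likelihood ratios, a step takes $O(K)$ operations. For equal $\pi_k$, the statistic $\tilde\Lambda_t$ is that of \cite{XS} and \cite[Sec.~V]{FT}.

\begin{theorem}\label{th:mat}
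For every matroid class, $N(a,0)\simeq T_0$ and $N(0,b)\simeq T_1$. The above test belongs to $\ccab(\cP)$ and attains both values in \eqref{opt}.
\end{theorem}

\begin{IEEEproof}
We show that $T_0\lesssim N(a,0)$ and $T_1\lesssim N(0,b)$, and that the sample sizes of the test are $\lesssim T_0$ and $\lesssim T_1$. Theorem \ref{th:LB} then gives the result.

\emph{Step 1: lower bounds on $N$.} By \cite{CVZ}, every point $\pi$ of the base polytope is the vector of marginals of a random basis $A$ with $\Pro(B\subset A)\le\prod_{k\in B}\pi_k$ for all sets $B$. Let $t$ be large, let $u=(1+\eps)t$, and let $w$ attain the finite value $W$ of \eqref{W}. Choose a scenario on $A$, and draw $S$ from its witness law. Then $\Pro(S=s)\le w(s)\prod_{(k,x)\in s}\pi_k$.

Write $\Pro((k,x)\in S)=\pi_kq_{k,x}$, so that $q_{k,x}\le e^{-x^+}$ and $\sum_xq_{k,x}\le1$. By Jensen's inequality, $-\log W$ is at most the entropy of $S$ plus $\Exp\sum_{(k,x)\in S}(\gamma_t(x)-2L_k)$. Entropy is subadditive, and an indicator with mean $q$ has entropy at most $q\log(e/q)$. Hence
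\begin{equation}\label{single}
\Exp|S|-\log W\le\sum_k\pi_k\Psi_k,\qquad\Psi_k:=\sum_xq_{k,x}\big[2-\log q_{k,x}+\gamma_t(x)-L_k\big].
\end{equation}
We use $q(c-\log q)\le e^{c-1}$, and the fact that the gains and the number of marks are at most $C\ell$.

If $L_k$ is not visible, let $x_k$ be as in Lemma \ref{lem:vis}(ii). A term of $\Psi_k$ with $x\le x_k$ is at most $e^{1-x_k}$. A term with $x>x_k$ is at most $e^{1-x_k}+C\ell e^{-x_k}$. Thus
\begin{equation}\label{small}
\Psi_k\le e^{-\delta t/2}h(u,L_k).
\end{equation}

Suppose that $W=W_t(\cP,0)\le e^{-b}$, and let $L_k$ be visible. The marks with $\gamma_t(x)>(1+\eps/4)tI_1$ exceed a fixed multiple of $t$, so their $q_{k,x}$ are exponentially small. Therefore
\[
\Psi_k\le\big((1+\eps/4)tI_1-L_k\big)^++o(t)\le f_1(u,L_k),
\]
and \eqref{single} gives $b\le\Phi_1(u)$.

Suppose next that $W=W_t(\cP,a)\le1$ and $\Phi_0(u)<a$. Cap each $k\in A$ whose $L_k$ is visible by $\lfloor f_0(u,L_k)\rfloor$. By the equality case of \eqref{greedy}, the caps add up to less than $a$ almost surely. By Lemma \ref{lem:vis}(i), each capped channel has $\Psi_k\le C\ell e^{-\delta t}$, and its $h(u,L_k)$ equals one. So \eqref{small} holds for all $k$. Then \eqref{single} gives $a/\ell^2\le e^{-\delta t/2}a$, which is false for large $t$.

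\emph{Step 2: error control.} Let $g_k=1-\pi_k+\pi_ke^{\omega_k}\Lambda_t^k$, where $\omega_k$ is any nondecreasing function of $\pi_k$. For $0<p\le1$ and $A\in\cP$ we claim that
\begin{equation}\label{meanfield}
\log\Exp^A\prod_kg_k^{-p}\le\sum_k\big[\pi_k\log\Exp_1g_k^{-p}+(1-\pi_k)\log\Exp_0g_k^{-p}\big].
\end{equation}
Channels with $\pi_k=1$ contribute $\log\Exp_1g_k^{-p}$ to both sides. For the others, $g_k$ is proportional to $1+c_k\Lambda_t^k$, with $c_k$ nondecreasing in $\pi_k$. The ratio $\Exp_1g_k^{-p}/\Exp_0g_k^{-p}$ is the mean of $\Lambda_t$ under the $\Pro_0$-density proportional to $g_k^{-p}$. It is at most one and nonincreasing in $c_k$, because $(1+c\Lambda)/(1+c'\Lambda)$ decreases in $\Lambda$ when $c'>c$. Now \eqref{meanfield} follows from \eqref{greedy}.

For $p=1$, concavity of the logarithm bounds the $k$th term in \eqref{meanfield} by $-\pi_k\omega_k+\log\Exp_0[g_k/g_k]=-\pi_k\omega_k$. Hence $\Exp^A[1/\check\Lambda_t]\le1$, and $\Pro^A(d=0)\le\sum_t\beta/(2t^2)\le\beta$. Since $\tilde\Lambda$ is a positive $\Pro_0$-martingale with mean one, $\Pro_0(d=1)\le\alpha$.

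\emph{Step 3: the sample size.} Let $t$ be large and $p=t^{-1/2}$. Let $E_{1,k}$ be the $k$th term in \eqref{meanfield} for $\omega_k=0$. Let $E_{0,k}=\log\Exp_0(e^{-\pi_k\omega_k}g_k)^p$ for $\omega_k=\omega_{k,t}$. We claim that, for some $\delta>0$,
\begin{equation}\label{local}
E_{i,k}\le-p\pi_k\big[f_i(t',L_k)+\delta t\,h(t',L_k)\big],\qquad i=0,1 .
\end{equation}
Drop the index $k$. For $\omega=0$ we have $g\ge\pi\Lambda_t$ and $g\ge1-\pi$, so by convexity of $\kappa_t$,
\begin{equation}\label{E1}
E_1\le\pi\big[pL+t\kappa_t(1-p)+p\big]\le-p\pi\big[tI_1-L-o(t)\big].
\end{equation}
If $\omega_{k,t}>0$, let $\theta\ge p$ be the maximizer in its definition. Then $\Exp_0(\pi e^\omega\Lambda_t)^\theta=\pi$ and $g^p\le1+(\pi e^\omega\Lambda_t)^\theta$. Thus
\begin{equation}\label{E0}
E_0\le-p\pi(\omega-\sqrt t).
\end{equation}
The maximum that defines $\omega_{k,t}$ is at least $f_0(t,L)-o(t)$, uniformly in $L$. This holds because $\kappa_t\to\kappa$ uniformly on $[0,1]$ and $\kappa(\theta)/\theta\to-I_0$ as $\theta\downarrow0$. If $L$ is visible at $t'$, then \eqref{local} follows from \eqref{E1}, \eqref{E0} and Lemma \ref{lem:vis}(i).

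If $L$ is not visible at $t'$, then $f_i(t',L)=0$ and $h(t',L)=e^{-x}$, where $x\ge\delta t'$ and $\gamma_{t'}(x)+x=L$. For $i=0$ and $\omega_{k,t}>0$, the bound \eqref{E0} suffices. In the remaining cases $g=1+\pi(\Lambda_t-1)$ and $E_i\le\log\Exp_0g^\vartheta$, with $\vartheta=p$ for $i=0$ and $\vartheta=1-p$ for $i=1$. The function $\Theta(v)=1+\vartheta v-(1+v)^\vartheta$ is convex and nonnegative, and $\Theta(v)\ge p\min\{v,v^2\}/16$ for $v\ge0$.

Take $y$ from Lemma \ref{lem:tails}(c) for this $x$, and let $q=\Pro_1(Y_t\ge y)$. In both cases of that lemma, $qe^y\ge2$ and $\min\{q,\pi q^2e^y\}\ge e^{\delta_1t-x}$ for a constant $\delta_1>0$. Jensen's inequality on the event $\{Y_t\ge y\}$ gives
\[
-E_i\ge\Exp_0\Theta(g-1)\ge e^{-y}\Theta\big(\pi(qe^y-1)\big)\ge p\pi e^{\delta_1t-x}/64 .
\]
This proves \eqref{local}.

Finally, let $t'\ge T_i$. Then $\sum_k\pi_kh(t',L_k)\ge1$. Indeed, either this sum equals $\Phi_i(t')\ge1$, or $h=1$ on a whole level set of $\pi$. So \eqref{local} gives $\sum_kE_{i,k}\le-p[\Phi_i(t')+\delta t-1]$. By Markov's inequality, $\Pro^A(\tilde\Lambda_t<1/\alpha)\le Ce^{-\delta\sqrt t}$ for $t'\ge T_1$, and $\Pro_0(\check\Lambda_t>\beta/(2t^2))\le Ce^{-\delta\sqrt t}$ for $t'\ge T_0$. These tail bounds give the required bounds on all moments.
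\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Local Models}

Condition (C) holds for i.i.d.\ data with distinct laws if $\Exp_0\Lambda_1^\theta$ is finite in a neighborhood of $[0,2]$. In the linear Gaussian state-space model of \cite{FT}, the variable $\log\Lambda_t$ is normal under $\Pro_0$, with mean $-v_t$ and variance $2v_t$. If $v_t/t\to I>0$, then $\kappa(\theta)=I\theta(\theta-1)$ for all $\theta$.

Consider also the autoregression $X_t=\rho_iX_{t-1}+\xi_t$ of \cite{FT}, with $X_0=0$, standard normal noise, and distinct coefficients $\rho_0,\rho_1\in(-1,1)$. Put $u_\pm=\theta(1\pm\rho_1)^2+(1-\theta)(1\pm\rho_0)^2$. On the interval where both $u_+$ and $u_-$ are positive,
\[
\kappa(\theta)=-\log\frac{\sqrt{u_+}+\sqrt{u_-}}2 .
\]
To see this, integrate out the observations from last to first. This gives $\Exp_0\Lambda_t^\theta=\prod_{j\le t}w_j^{-1/2}$, where $w_1=1$ and $w_{j+1}=(u_++u_-)/2-(u_+-u_-)^2/(16w_j)$. The fixed points of the recursion are $(\sqrt{u_+}\pm\sqrt{u_-})^2/4$. The number one is a fixed point only for $\theta\in\{0,1\}$, and there it is the larger one. By continuity the smaller fixed point is always below one, so $w_j$ converges to the larger one. Since $\kappa'\to\infty$ at the right end of the interval, Condition (C) holds.

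\subsection{Unstructured Signals}

Suppose that at least $m$ channels are affected. The matroid is uniform, so $\pi_k=m/K$ and $L=\log(K/m)$. Theorem \ref{th:mat} gives
\[
N(0,b)\simeq\frac{L+b/m-1}{I_1}\quad(b>m),\qquad
N(a,0)\simeq\inf_{0<\theta<1}\frac{(1-\theta)L+\theta(a/m-1)}{|\kappa(\theta)|}\quad(a>m).
\]
For $\kappa(\theta)=I\theta(\theta-1)$, these agree to first order with the expressions in the Introduction. For $a\le m$,
\[
N(a,0)\simeq\sup_{1<\theta\le2}\frac{\big[(\theta-1)L-\log(m/a)\big]^+}{\kappa(\theta)},
\]
and the same formula with $b$ in place of $a$ gives $N(0,b)$ for $b\le m$. In the Gaussian case the right-hand side equals
\[
\frac1I\Big(\sqrt{\log\frac Ka}-\sqrt{\log\frac ma}\,\Big)^2\quad\text{if }\frac ma\le\Big(\frac Ka\Big)^{1/4},\qquad\frac1{2I}\log^+\frac{Ka}{m^2}\quad\text{otherwise.}
\]
This is the boundary of \cite{Ing,DJ} with both $K$ and $m$ divided by $|\log\beta|$.

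\subsection{An Extended Target}

Let the channels form a ring, and let the target cover $m$ consecutive channels, with $m$ fixed. For the group of rotations, $H(S)=\log K$ for all nonempty $S$, so $L_k=(\log K)/m$. In the Gaussian case Theorem \ref{th:sym} gives
\[
N(0,b)\simeq\frac{\log K+|\log\alpha|}{mI},\qquad N(a,0)\simeq\frac{\big(\sqrt{\log K}+\sqrt{|\log\beta|}\big)^2}{mI}.
\]
At $\alpha=\beta=1/K$, the approximations for fixed $K$ are thus too small by a factor of two under the alternative and by a factor of four under the null hypothesis.

\section{Conclusion and Remarks}\label{sec:concl}

We have determined the first-order optimal performance in multichannel sequential detection for every class of affected subsets, uniformly in the number of channels and in the two error levels. A fixed-sample test needs $N(a,b)$ observations, whereas a sequential test pays for only one error constraint under each hypothesis. For matroid classes with identical channels, the prior information enters through a single vector $\pi$, which does not depend on the local model or on the error levels.

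The results have three limitations. First, Condition (C) is stronger than the $r$-complete convergence assumed in \cite{FT}. Some assumption on large deviations is needed for a formula of this kind, since the optimal sample sizes depend on $\kappa$ and not only on $I_0$ and $I_1$. Second, the approximations are not sharp when the optimal sample size is itself of order $t_*$, as happens for dense signals. Third, the program \eqref{W} and the test of Section \ref{sec:UB} are exponentially large in general. It remains open which classes, beyond those of Section \ref{sec:mix} that can be handled efficiently, admit an optimal test that runs in polynomial time.

\appendix[Proofs of the Single-Channel Lemmas]

\begin{IEEEproof}[Proof of Lemma \ref{lem:shift}]
Let $U$ be the randomized upper-tail $p$-value of $\Lambda_t$, and put $Y_t=-\log U$. Then $U$ is uniform under $\Pro_0$, and $\Lambda_t=Q(U)$ almost surely for a nonincreasing function $Q$. This function is the density of $U$ under $\Pro_1$. By Khinchine's representation, a nonincreasing density on $(0,1)$ is a mixture of uniform densities on intervals $(0,e^{-v})$ with $v\ge0$. The mixing law defines $V_t$, and
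\[
Z:=\Exp e^{\lambda V_t}=\theta^{-1}\int_0^1Q(u)u^{1/\theta-1}\,du .
\]
Write $\|\Lambda_t\|_\sigma=(\Exp_0\Lambda_t^\sigma)^{1/\sigma}$. Monotonicity of $Q$ gives $Q(u)\le\|\Lambda_t\|_\sigma u^{-1/\sigma}$ and $Q(u)\le Zu^{-1/\theta}$. Hence $Z\le C_{\sigma,\theta}\|\Lambda_t\|_\sigma$ for $\sigma>\theta$, and $\|\Lambda_t\|_\sigma\le C_{\sigma,\theta}Z$ for $0<\sigma<\theta$. Let $t\to\infty$ and then $\sigma\to\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tails}]
In terms of $\psi$, definition \eqref{gain} reads
\[
\gamma_t(x)+2x=\inf_{0<\lambda\le1/2}\frac{t\psi(\lambda)+x}\lambda\quad(x\ge0),\qquad
\gamma_t(x)=\sup_{\lambda<0}\frac{t\psi(\lambda)+|x|}\lambda\quad(x\le0).
\]
Put $J(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)=(\theta-1)\kappa'(\theta)-\kappa(\theta)$. Under the law tilted by $e^{\lambda V_t}$, the ratio $V_t/t$ tends to $\psi'(\lambda)$ in probability. As in the G\"artner--Ellis theorem \cite[Sec.~2.3]{DZ}, it follows that for every $\eta>0$,
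\begin{equation}\label{GE}
\Pro\big(|V_t/t-\psi'(\lambda)|<\eta\big)\ge e^{-tJ(\lambda)-o(t)}.
\end{equation}

Each claim remains true when $\eta$ is decreased. Consider the ratios $x/t$, $c/t$ and $x/t'$ in (a), (b) and (c), respectively. In the second case of \eqref{tstar} they are bounded. By compactness, it then suffices to prove each claim when the ratio lies in a neighborhood of a fixed point $\xi$. In the first case of \eqref{tstar} we must also cover a neighborhood of $+\infty$ in (a) and (c). There $\gamma_1$ is constant: by convexity, $\gamma_1(\xi)=\kappa(2)=2\psi(1/2)$ for $\xi\ge J(1/2)$.

(a) By \eqref{slack}, some $\lambda\in(0,1/2]$ satisfies $(\psi(\lambda)/(1+\eps)+\xi)/\lambda<\gamma_1(\xi)+2\xi$. Chernoff's bound with this $\lambda$ proves the claim near $\xi$. Near $+\infty$, use $\lambda=1/2$.

(b) Here $0\le\xi<I_0$. Near $\xi=0$ the probability tends to one, because $V_{t'}/t\to I_1/(1+\eps)$ in probability. This suffices since $c\ge1$. For $\xi>0$, the function $(\psi(\lambda)+\xi)/\lambda$ tends to $-\infty$ as $\lambda\uparrow0$ and to $0$ as $\lambda\to-\infty$. Its supremum is positive, so it is attained. The maximizer satisfies $J(\lambda)=\xi$ and $\psi'(\lambda)=\gamma_1(-\xi)>0$. Apply \eqref{GE} at time $t'$.

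(c) For $\xi\le0$, inequality \eqref{slack} gives a $\lambda<0$ with $((1+\eps)\psi(\lambda)+|\xi|)/\lambda>\gamma_1(\xi)$. Chernoff's bound then yields the common case near $\xi$, with $y=\gamma_{t'}(x)+\eta t$.

For $\xi>0$, choose $\xi_0\in(0,\xi)$ with $\gamma_{1+\eps}(\xi_0)>\gamma_1(\xi)$. The function $((1+\eps)\psi(\lambda)+\xi_0)/\lambda$ has derivative $((1+\eps)J(\lambda)-\xi_0)/\lambda^2$. We have $J(0)=0$. If $\theta_+\le2$, then $J\to\infty$ as $\theta\uparrow\theta_+$, because $J\ge(\theta_1-1)\kappa'(\theta)-\kappa(\theta_1)$ for any fixed $\theta_1\in(1,\theta_+)$. So the function has a minimizer $\lambda\in(0,1/2]$ inside the domain of $\psi$. Whether or not $\lambda=1/2$, it satisfies
\[
(1+\eps)J(\lambda)\le\xi_0,\qquad(1+\eps)\big(\psi'(\lambda)-2J(\lambda)\big)=\gamma_{1+\eps}(\xi_0).
\]
Take $y=t(\psi'(\lambda)-\eta)$ and $z=t(J(\lambda)+2\eta)$ with $\eta$ small. By \eqref{GE}, the rare case holds near $\xi$. If $\gamma_1$ is constant on $[\xi,\infty)$, the same $y$ and $z$ serve all larger ratios.
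\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:vis}]
(i) We have $f_i(u,L)\ge(1+\eps)f_i(t,L)$ and $f_i(u,L)\ge tf_i(1+\eps,(1+\eps/2)I_1)>0$. These two inequalities give the first claim. By uniform continuity of $f_0(1,\cdot)$, it follows that $\lfloor f_0(u,L)\rfloor>f_0(t,(L-\delta t)^+)$ for a smaller $\delta$. If $L\le\delta t$, the right-hand side equals $tI_0$, so there is no such mark. Otherwise apply \eqref{dual}.

(ii) The function $\gamma_1(x)+x$ is strictly increasing and uniformly continuous on $[0,\infty)$, and it equals $I_1$ at zero. With \eqref{dual}, this gives the first claim. By \eqref{slack} and uniform continuity, $\gamma_u(x-\delta t)+x-\delta t\ge L$ for small $\delta$. A second use of \eqref{dual} completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{FT} G.~Fellouris and A.~G. Tartakovsky, ``Multichannel sequential detection---Part I: Non-i.i.d.\ data,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1601.03379.

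\bibitem{Lai} T.~L. Lai, ``Asymptotic optimality of invariant sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{TLY} A.~G. Tartakovsky, X.~R. Li, and G.~Yaralov, ``Sequential detection of targets in multichannel systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{FT13} G.~Fellouris and A.~G. Tartakovsky, ``Almost optimal sequential tests of discrete composite hypotheses,'' \emph{Statist. Sinica}, vol.~23, 2013.

\bibitem{Ing} Yu.~I. Ingster, ``Some problems of hypothesis testing leading to infinitely divisible distributions,'' \emph{Math. Methods Statist.}, vol.~6, 1997.

\bibitem{DJ} D.~Donoho and J.~Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol.~32, 2004.

\bibitem{CW} T.~T. Cai and Y.~Wu, ``Optimal detection of sparse mixtures against a given null distribution,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

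\bibitem{Kot} S.~Kotekal, ``Statistical limits of sparse mixture detection,'' arXiv:2104.02507.

\bibitem{LMV} J.~G. Ligo, G.~V. Moustakides, and V.~V. Veeravalli, ``Rate analysis for detection of sparse mixtures,'' in \emph{Proc. IEEE ICASSP}, 2016.

\bibitem{GM} S.~Goswami and R.~Mukherjee, ``Sharp minimax risks and phase transitions in sparse submatrix detection,'' arXiv:2605.31583.

\bibitem{Chan} H.~P. Chan, ``Optimal sequential detection in multi-stream data,'' \emph{Ann. Statist.}, vol.~45, 2017.

\bibitem{GKX} T.~Gong, A.~Kipnis, and Y.~Xie, ``Higher-criticism for sparse multi-stream change-point detection,'' arXiv:2409.15597.

\bibitem{PC} M.~F. P\'erez-Ortiz and R.~M. Castro, ``Anytime-valid tests for sparse anomalies,'' preprint, 2025.

\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi, ``On combinatorial testing problems,'' \emph{Ann. Statist.}, vol.~38, 2010.

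\bibitem{EH} D.~Elimelech and W.~Huleihel, ``Detecting arbitrary planted subgraphs in random graphs,'' arXiv:2503.19069.

\bibitem{Tal} M.~Talagrand, ``Are many small sets explicitly small?'' in \emph{Proc. ACM STOC}, 2010.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' preprint, 2022.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{LPRZ} D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik, ``The fundamental limits of recovering planted subgraphs,'' in \emph{Proc. COLT}, 2025.

\bibitem{Hoe} W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

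\bibitem{HK} T.~S. Han and K.~Kobayashi, ``The strong converse theorem for hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{Fuj} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, 1980.

\bibitem{Edm} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Programming}, vol.~1, 1971.

\bibitem{XS} Y.~Xie and D.~Siegmund, ``Sequential multi-sensor change-point detection,'' \emph{Ann. Statist.}, vol.~41, 2013.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Dependent randomized rounding via exchange properties of combinatorial structures,'' in \emph{Proc. IEEE FOCS}, 2010.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
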